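# The Limits of Robust Gaussian Graphical Modeling with Gaussian Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators of sparse Gaussian graphical models (GGMs) are often studied on data whose outliers come from other Gaussian models. Yang and Lozano showed that the Trimmed Graphical Lasso withstands $O(\sqrt n)$ such outliers among $n$ samples. In this paper, we determine how far any estimator can go. Let an $\epsilon$-fraction of the samples be centered Gaussian vectors in $\mathbb R^p$, each with its own arbitrary covariance, and let $D$ be the effective number of parameters. We show that the minimax Frobenius error is of order
$$\sqrt{D/n}+\epsilon\min\{1/\sqrt L,\ \sqrt p/L\},\qquad L=\log(e+n\epsilon^2/D),$$
apart from a $\log\log p$ gap in a narrow range of $n$. Consistency is therefore possible with any fixed fraction of outliers below one half. Unlike under mean-shift contamination, however, the dimension multiplies the exponential sample cost of accuracy. The outlier-free rate survives exactly up to order $\sqrt{nD}$ outliers, even when all outliers share one covariance.

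## 1 Introduction

A Gaussian graphical model encodes the conditional independences among $p$ variables in the zeros of a precision matrix. With $k$ nonzero off-diagonal entries and $n$ clean samples, penalized likelihood estimates this matrix with Frobenius error $O(\sqrt{(k+p)\log p/n})$ [1]. Yang and Lozano [2] introduced the Trimmed Graphical Lasso for contaminated data (see also [3]). Their worked example draws $O(\sqrt n)$ outliers from a second GGM, and they show that the clean rate then persists up to logarithmic factors. Entrywise robust methods tolerate a similar number of arbitrary outliers [4, 5].

For an $\epsilon$-fraction of arbitrary outliers, an additional error of order $\epsilon$ is unavoidable and essentially attainable [6, 7, 8]. That lower bound uses non-Gaussian outliers, so it does not limit the example of [2], a matrix version of Tukey's contaminated normal [9]. The closest well-understood model is mean-shift contamination, in which outliers are translates of the good distribution. Its univariate rates are logarithmic [10, 11]. In dimension $d$, accuracy $r$ for the mean takes $\tilde O(d/r^{2+o(1)}+2^{O(1/r^2)})$ samples [12], and [13] treats other base distributions. These deconvolution arguments do not carry over to outlying covariances, because a mixture of centered Gaussians need not determine its mixing law when $p\ge2$.

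In this paper, we give what are, to our knowledge, the first minimax rates for this problem. Our contributions are the following.

- We prove a lower bound for all estimators. Its main ingredient is a single isotropic outlier distribution that can conceal a perturbation in any one of $e^{cD}$ directions.
- We prove a nearly matching upper bound. Its contamination term is $o(\epsilon)$ whenever $n\epsilon^2/D\to\infty$, however large $p$ is.
- In the setting of [2], we show that the limit of $\sqrt n$ outliers can be raised to $\sqrt{nD}$ and no further. An example shows that the Trimmed Graphical Lasso does not reach this limit.

## 2 Problem Setup and Gaussian Outliers

**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $|x|$ for the Euclidean norm, and $N_\Sigma$ for $N(0,\Sigma)$. For a complex measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$. The constants $c,C>0$ may change from line to line, and depend only on $\kappa$ and $\bar\epsilon$ below.

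**Setup.** We observe independent vectors $X^{(1)},\dots,X^{(n)}$. Those outside an unknown set $B$ have law $N_{\Sigma^*}$, where $\Sigma^*=(\Theta^*)^{-1}$. Fix $\kappa\ge2$ and $\bar\epsilon\in[1/4,1/2)$.

**(C-1)** $\Theta^*$ lies in the class $\mathcal G$ of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $k$ nonzero off-diagonal entries, where $p\le k\le p^2$.

**(C-2)** $|B|\le\epsilon n$, where $0<\epsilon\le\bar\epsilon$.

**(C-3)** For $i\in B$, $X^{(i)}\sim N_{\Sigma_i}$, with arbitrary unknown $\Sigma_i\succ0$.

The bounds of [2] depend on $k+p$, so taking $k\ge p$ loses nothing in the comparison. Let $\mathfrak R$ be the infimum of all $r$ for which some estimator has $\|\hat\Theta-\Theta^*\|_F\le r$ with probability at least $0.9$ in every such configuration. Put
$$D=k\log\frac{ep^2}{k},\quad L=\log\Big(e+\frac{n\epsilon^2}{D}\Big),\quad L_0=\log(e+n\epsilon^2),\quad \varphi(x)=\min\Big\{\frac1{\sqrt x},\frac{\sqrt p}{x}\Big\}.$$
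Note that $k\le D\le p^2$ and $L\le L_0\le L+\log D$.

### 2.1 A Tournament Estimator

The average law of the samples belongs to $\mathcal U_{\Theta^*}$, where
$$\mathcal U_\Theta=\Big\{(1-\epsilon)N_{\Theta^{-1}}+\epsilon\int N_S\,d\pi(S):\ \pi\text{ a law on positive definite matrices}\Big\}.$$
Let $T(\Theta,\Theta')$ be the infimum of $\|P-P'\|$ over $P\in\mathcal U_\Theta$ and $P'\in\mathcal U_{\Theta'}$. These sets are convex in $L^1(\mathbb R^p)$. By the Hahn–Banach theorem, one function $f$ with $|f|\le1$ satisfies $\int f\,d(P-P')\ge T(\Theta,\Theta')$ for all such $P,P'$. We combine these functions by the Le Cam–Birgé method [14]. The constants $C_1$ and $r_0$ are fixed in Appendix D.

> **Algorithm 1.**
>
> 1. Put $\eta=\sqrt{D/n}$ and replace $\epsilon$ by $\max\{\epsilon,C_1\eta\}$. Take a maximal $\eta$-separated subset of $(\mathcal G,\|\cdot\|_F)$.
> 2. Play a match between each pair $\Theta,\Theta'$ in this net. If $\|\Theta-\Theta'\|_F\le r_0$, compare $\frac1n\sum_i f(X^{(i)})$ with the midpoint of the gap between the means of $f$ on $\mathcal U_\Theta$ and on $\mathcal U_{\Theta'}$. Otherwise each sample votes for the model giving it larger density, and the majority wins. Break ties arbitrarily.
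> 3. Score each matrix by its largest distance to a matrix that beats it, or zero if there is none. Return a matrix of least score.

## 3 Statistical Limits under Gaussian Outliers

Our main result is the lower bound. All proofs are in the Appendix.

**Theorem 1.** *If $n\ge D$, then*
$$\mathfrak R\ \ge\ c\left(\sqrt{\frac Dn}+\epsilon\,\varphi(L_0)+\frac{\epsilon\,\varphi(L)}{\log(eL)}\right).$$
*This holds even if every $\Sigma_i$ has its eigenvalues in $[1/2,3/2]$.*

The second term comes from two-point moment matching, in the style of [15, 10, 11]. The third needs $e^{cD}$ hypotheses that are all close to one distribution. The obstacle is that outliers spread along a matrix direction $A$ would normally reveal $A$.

We remove this obstacle as follows. For symmetric $A$ with $\|A\|_2\le1$ and a Haar orthogonal matrix $O$, let $W$ be the symmetric part of $(I+A)^{1/2}O(I-A)^{1/2}$. Let $(s,z)\in\mathbb R\times\mathbb R^p$ be spherically symmetric and independent of $O$. For a unit vector $t$ and $\alpha=t^\top At$,
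$$t^\top(sA+|z|W)\,t\ \overset d=\ s\alpha+z_1\sqrt{1-\alpha^2}\ \overset d=\ s. \tag{1}$$
Thus, if $|(s,z)|<1$, an outlier with random covariance $I+sA+|z|W$ has exactly the same law as one with covariance $(1+s)I$, for every $A$.

The upper bound rests on the following separation inequality, whose first branch is free of the dimension.

**Theorem 2.** *If $\Theta,\Theta'\in\mathcal G$ and $r=\|\Theta-\Theta'\|_F>0$, then*
$$T(\Theta,\Theta')\ \ge\ c\,\epsilon\exp\Big(-C\min\Big\{\frac{\epsilon^2}{r^2},\frac{\epsilon\sqrt p}{r}\Big\}\Big).$$

The proof continues the characteristic function of a positive definite quadratic form analytically. Analytic continuation was used for a similar purpose in population recovery [16].

**Theorem 3.** *If $n\ge CD$, then with probability at least $1-e^{-3D}$ the output of Algorithm 1 satisfies*
$$\|\hat\Theta-\Theta^*\|_F\le C\big(\sqrt{D/n}+\epsilon\,\varphi(L)\big).$$

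Algorithm 1 takes exponential time; its role is to show that Theorem 1 is nearly sharp. We assume $n\ge CD$ in the three corollaries below.

**Corollary 1.** *Fix $\gamma>0$. If $n\epsilon^2\le D$ or $n\epsilon^2\ge D^{1+\gamma}$, then*
$$\mathfrak R\asymp\sqrt{D/n}+\epsilon\,\varphi(L),$$
*with constants also depending on $\gamma$. In the remaining range this holds up to a factor $O(\log\log p)$.*

We do not know whether the last factor can be removed. The bounds can also be read as sample sizes.

**Corollary 2.** *Let $C\le x\le\sqrt p$. The accuracy $\mathfrak R\le\epsilon/x$ requires*
$$n\ge D\epsilon^{-2}\exp(cx^2/\log^2x),$$
*and it is attained once $n\ge D\epsilon^{-2}\exp(Cx^2)$.*

The dimension and the exponential term must therefore be multiplied. In the mean-shift bound of [12] they are added.

**When All Outliers Share One Model.** Condition (C-B3) of [2] is the case $\Sigma_i=\Sigma_B$ for all $i\in B$. Let $\mathfrak R_1\le\mathfrak R$ be the minimax error in that case.

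**Corollary 3.** *We have $\mathfrak R_1\ge c\big(\sqrt{D/n}+\sqrt\epsilon\,(D/n)^{1/4}\big)$. Consequently, with or without a common outlier covariance, the error $O(\sqrt{D/n})$ is attainable if and only if $\epsilon n=O(\sqrt{nD})$.*

This lower bound uses the two-component mixture that Diakonikolas and Kane [17] introduced for covariance testing. We do not determine $\mathfrak R_1$ above the threshold. In fixed dimension, that question belongs to the theory of finite mixtures [18].

## 4 An Example for the Trimmed Graphical Lasso

The estimator of [2] is a local optimum $(\tilde\Theta,\tilde w)$ of
$$\frac1h\sum_i w_i\,X^{(i)\top}\Theta X^{(i)}-\log\det\Theta+\lambda\sum_{j\ne l}|\Theta_{jl}|,$$
subject to $w\in[0,1]^n$, $\sum_iw_i=h$ and $\sum_{j,l}|\Theta_{jl}|\le R$. Its analysis takes $h=n-|B|$.

**Proposition 1.** *Let $\Theta^*=I$, $\Sigma_B=I/4$, $\sqrt n\le|B|<n/2$, $h=n-|B|$, $R\ge2p$ and $p\ge C\log n$. With probability at least $0.9$, every local optimum, for every $\lambda\ge0$, satisfies*
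$$\|\tilde\Theta-\Theta^*\|_F\ge\min\{1/4,\ |B|\sqrt p/(2n)\}.$$

Take $k=p$ and $n\gg p\log p$. The Trimmed Graphical Lasso then loses the clean rate once $|B|\gg\sqrt{n\log p}$, while the best estimator keeps it with $\sqrt p$ times as many outliers. At a fixed contamination fraction, the former is inconsistent and the latter is consistent.

## References

[1] A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2008.

[2] E. Yang and A. Lozano. Robust Gaussian graphical modeling with the Trimmed Graphical Lasso. *NIPS*, 2015. arXiv:1510.08512.

[3] E. Yang, A. Lozano and A. Aravkin. A general family of trimmed estimators for robust high-dimensional data analysis. arXiv:1605.08299.

[4] L. Wang and Q. Gu. Robust Gaussian graphical model estimation with arbitrary corruption. *ICML*, 2017.

[5] P.-L. Loh and X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination. *Electron. J. Stat.*, 2018.

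[6] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[7] M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.*, 2016.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[9] J. Tukey. A survey of sampling from contaminated distributions. In *Contributions to Probability and Statistics*, 1960.

[10] T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

[11] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory*, 2025.

[12] I. Diakonikolas, G. Iakovidis, D. Kane and T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. *ICML*, 2025.

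[13] I. Diakonikolas, G. Iakovidis, D. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

[14] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[15] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[16] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[17] I. Diakonikolas and D. Kane. The sample complexity of robust covariance testing. arXiv:2012.15802.

[18] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.

[19] C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

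[20] P. Nevai and V. Totik. Weighted polynomial inequalities. *Constr. Approx.*, 1986.

# Appendix

## A Useful Lemmas

Throughout, $\epsilon'=\epsilon/10$.

**Lemma 1.** *Let $\Theta_1,\dots,\Theta_M\in\mathcal G$, with $M\ge2$, be at mutual Frobenius distance at least $\rho$. Let*
$$P_a=(1-\epsilon')N_{\Theta_a^{-1}}+\epsilon'\int N_S\,d\pi_a(S).$$
*If some law $P_0$ has $n\chi^2(P_a\|P_0)\le0.1\log M$ for all $a$, then $\mathfrak R\ge\rho/2$. If each $\pi_a$ is a point mass, then also $\mathfrak R_1\ge\rho/2$.*

*Proof.* A sample from $P_a^{\otimes n}$ has at most $\epsilon n$ outliers with probability at least $0.9$, by Markov's inequality. Condition on their positions and covariances. An estimator with guaranteed error below $\rho/2$ then gives a test $\psi$ with $P_a^{\otimes n}(\psi=a)\ge0.81$.

Put $q_a=P_0^{\otimes n}(\psi=a)$. By Cauchy–Schwarz,
$$P_a^{\otimes n}(\psi=a)\le q_a+\sqrt{(M^{0.1}-1)q_a}.$$
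The average over $a$ is at most $1/M+\sqrt{(M^{0.1}-1)/M}<0.71$, a contradiction. ∎

For a polynomial $m$, let $|m|$ be the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $P,P_0$ be laws with $P_0\ge\frac12N_I$ and $P-P_0=\int N_{I+H}\,d\nu(H)$, where $\nu$ is a finite signed measure on symmetric matrices with $\|H\|_2\le1/2$. Let $A$ be symmetric with $\|A\|_2\le1$. Suppose that*
$$\int(t^\top Ht)^j\,d\nu=m_j(t^\top At)$$
*for all unit $t$ and all $j\ge1$, where $m_j$ is a polynomial of degree at most $j$. Then*
$$\chi^2(P\|P_0)\le2\sum_{j\ge1}\Big(\frac{e(p+j)}j\Big)^j|m_j|^2.$$

*Proof.* For $f\in L^2(N_I)$, write $\int f(x)e^{\langle t,x\rangle-|t|^2/2}dN_I=\sum_\beta c_\beta t^\beta$. Parseval's identity for Hermite polynomials gives $\|f\|_{L^2}^2=\sum_\beta\beta!\,c_\beta^2$. The function $dN_{I+H}/dN_I$ has transform $e^{t^\top Ht/2}$ and squared norm $\det(I-H^2)^{-1/2}$.

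Take $f=d(P-P_0)/dN_I$. Its transform has no constant term, and its part of degree $2j$ is
$$\frac{|t|^{2j}\,m_j(t^\top At/|t|^2)}{2^jj!}.$$
Rotate so that $A$ is diagonal. Each coefficient of this part is then at most $|m_j|$ times the corresponding coefficient of $|t|^{2j}/(2^jj!)$ in absolute value. The Parseval sum of the latter polynomial is the coefficient of $u^{2j}$ in $(1-u^2)^{-p/2}$, which is at most $(p+j)^j/j!\le(e(p+j)/j)^j$. Finally, $\chi^2(P\|P_0)\le2\|f\|_{L^2}^2$. ∎

**Lemma 3.** *For $0<r\le1/2$ there is a set $\mathcal A_r$ of at least $\max\{2,e^{cD}\}$ symmetric matrices with $\|A\|_2\le1$, such that the matrices $(I+rA)^{-1}$ lie in $\mathcal G$ and have mutual Frobenius distance at least $cr\sqrt p$.*

*Proof.* It suffices to find that many symmetric matrices $A'$ with $\|A'\|_2\le1$, at most $k$ nonzero off-diagonal entries, and mutual distance at least $c\sqrt p$. We then define $A$ by $(I+rA)^{-1}=I-rA'/2$. For bounded $p$, take $A'=\pm I$.

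For large $p$, put $d=\lceil k/(4p)\rceil$, $b=\lfloor p/(2d)\rfloor$ and $q=db$. Then $p/4\le q\le p/2$, $2qd\le k$ and $qd\log(2b)\ge cD$. Let $Z$ be a $d\times d$ array of independent uniform signed permutation matrices of order $b$. Each row and column of $Z$ has $d$ nonzero entries.

Given the permutations, $y^\top Zx$ is a Rademacher sum of variance $d$ for unit $y$ and $x\in\{\pm1\}^q$. A union bound over $x$ and a $1/2$-net of vectors $y$ shows that $\|Z\|_{\infty\to2}\le C\sqrt{qd}$ with probability at least $1/2$.

The probability that $Z$ agrees with a fixed array on $j$ specified nonzero entries is at most $\beta^j$, where $\beta=\min\{1/2,e/(2b)\}$. Agreement on at least $0.9qd$ nonzero entries thus has probability at most $2^{0.47qd}\beta^{0.9qd}\le e^{-cD}$. Greedy selection gives at least $e^{cD}/2$ arrays that obey the norm bound and differ pairwise in at least $0.1qd$ entries.

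We now use Grothendieck–Pietsch factorization, in the form given in [19]: a matrix with $q$ columns has a submatrix of at least $(1-\delta)q$ columns with spectral norm at most $2\|Z\|_{\infty\to2}/\sqrt{\delta q}$. Apply this with $\delta=1/40$ and set the other columns to zero. Now $\|Z\|_2\le C\sqrt d$, and the arrays still differ in at least $0.05qd$ entries. Take $A'=\frac1{C\sqrt d}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, padded with zeros. ∎

**Lemma 4.** *Let $J\ge3$ be an integer, $\tau>0$, $U=J\tau$ and $g\sim N(0,1)$. There are measures on $[-U,U]$ with the following properties, for all polynomials $f$ of degree at most $J$.*

*(i) For $0<r\le U/2$, a real measure $\sigma_0$ with $\int f\,d\sigma_0=f(r)-f(0)$ and $\|\sigma_0\|\le2r/\tau$.*

*(ii) For $l\ge1$, a real measure $\zeta_l$ with $\int f\,d\zeta_l=\mathbb Ef(i\tau\sqrt l\,g)$ and $\|\zeta_l\|\le2e^{l/2}$.*

*(iii) For $0<r\le\tau/\log J$, a complex measure $\sigma$ with $\int f(ib)\,d\sigma(b)=f(r)-f(0)$ and $\int e^{|b|/\tau}d|\sigma|\le C(r/\tau)\log J$.*

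*Proof.* Scale so that $\tau=1$. By the Hahn–Banach and Riesz theorems, it suffices to bound each functional in the corresponding supremum norm. We use Bernstein's two inequalities: if $|f|\le1$ on $[-J,J]$, then
$$|f'(x)|\le\frac J{\sqrt{J^2-x^2}}\quad(|x|<J),\qquad |f(Jw)|\le\big|w+\sqrt{w^2-1}\big|^J\quad(w\in\mathbb C),$$
with the branch of modulus at least one. The first gives (i). The second gives $|f(iy)|\le e^{|y|}$ for real $y$, and hence (ii).

Part (iii) is a local form of the Markov inequality for the weight $e^{-|x|}$ [20]. Let $F(w)=f(iw)$ satisfy $|F(b)|\le e^{|b|}$ on $[-J,J]$. For real $|b|>J$, the second inequality gives $\log|F(b)|\le J+J\log(2|b|/J)$. Factoring $F$ into linear terms shows that, for $y\ne0$,
$$\log|F(x+iy)|\le\frac{|y|}\pi\int\frac{\log|F(b)|}{(b-x)^2+y^2}\,db .$$
Let $|x+iy|\le1/\log J$. The range $|b|\le2$ contributes at most $2$. Elsewhere $(b-x)^2\ge b^2/4$, so the rest contributes at most $C|y|\log J$. Thus $|f|\le C$ on the disc of radius $1/\log J$, and Schwarz's lemma gives $|f(r)-f(0)|\le Cr\log J$. ∎

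## B Proof of Theorem 1

It suffices to prove the three terms separately.

**First term.** Take $r=c\sqrt{D/(np)}$ and the laws $N_{I+rA}$ for $A\in\mathcal A_r$. Their $\chi^2$-divergence from $N_I$ is at most $(1-r^2)^{-p/2}-1\le Cpr^2$. Lemma 1 applies when $c$ is small.

**Second term.** Let $J=\lceil L_0\rceil+2$, $U=\frac15\min\{1,\sqrt{J/p}\}$ and $r=\epsilon'U/(2J)$. The measure $\sigma_0$ of Lemma 4(i) has total mass zero and $\|\sigma_0\|\le\epsilon'$. Hence, for a common $w\ge0$, both
$$(1-\epsilon')(\delta_0+\sigma_0^+)+w\delta_0\qquad\text{and}\qquad(1-\epsilon')(\delta_r+\sigma_0^-)+w\delta_0$$
are probability measures. Mixing $N_{(1+u)I}$ over them gives laws $P_0$ and $P_1$ with good covariances $I$ and $(1+r)I$.

In Lemma 2, $m_j=0$ for $j\le J$. For $j>J$ we have $|m_j|\le2\epsilon'U^j$ and $e(p+j)U^2/j\le1/4$. Therefore
$$n\chi^2(P_1\|P_0)\le n\epsilon^24^{-J}\le1/16<0.1\log2 .$$
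Lemma 1, applied to this pair with reference $P_0$, gives $\mathfrak R\ge cr\sqrt p\ge c\epsilon\varphi(L_0)$.

**Third term.** If $p$ is bounded or $L\ge\log D$, then $L_0\le CL$ and the second term suffices. So assume that $p$ is large and $L<2\log p$. Put $J=\lceil L\rceil+J_0$ for a large integer constant $J_0$. We may assume $p\ge4J$. Set
$$a=\frac1{100},\qquad\tau=\frac a{\sqrt{Jp}},\qquad r=\frac{c_1\epsilon\tau}{\log J},$$
where $c_1$ is a small constant.

*Step 1: a measure that imitates the shift.* Take $\sigma$ and $\zeta_l$ from Lemma 4. For $|b|\le J\tau$, let $l=1+\lfloor|b|/\tau\rfloor$ and $\theta=\tau\sqrt l$. Let $\gamma_\theta$ be the law $N(0,\theta^2I_{p+1})$ of $(s,z)$. Define measures in $(u,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^p$ by
$$\mu=\operatorname{Re}\int e^{b^2/(2\theta^2)+ibs/\theta^2}\,(\zeta_l\otimes\gamma_\theta)\,d\sigma(b),\qquad
\bar\mu=\int e^{b^2/(2\theta^2)}\,(|\zeta_l|\otimes\gamma_\theta)\,d|\sigma|(b).$$
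Then $|\mu|\le\bar\mu$. The measure $\mu$ is invariant under orthogonal maps of $z$, and $\bar\mu$ under orthogonal maps of $(s,z)$. Since $b^2/\theta^2\le l$, for small $c_1$ we have
$$\|\bar\mu\|\le2\int e^l\,d|\sigma|\le Cc_1\epsilon\le\epsilon'/2 .$$

Write $Y_\alpha=u+s\alpha+z_1\sqrt{1-\alpha^2}$ for $|\alpha|\le1$. On polynomials, the exponential weight in $\mu$ shifts $s$ by $ib$. Let $g,g'$ be independent standard normals, so that $\mathbb E(g+ig')^j=0$ for $j\ge1$. Parts (ii) and (iii) of Lemma 4 give, for $1\le j\le J$,
$$\int Y_\alpha^j\,d\mu=\operatorname{Re}\int\mathbb E(i\theta g'+\theta g+ib\alpha)^j\,d\sigma(b)=\operatorname{Re}\int(ib\alpha)^j\,d\sigma(b)=(r\alpha)^j. \tag{2}$$

*Step 2: the hypotheses.* Let $E=\{|(s,z)|\le1/10\}$. Since $\theta^2\le2a^2/p$, a chi-square tail bound gives $\gamma_\theta(E^c)\le e^{-p}$. For $A\in\mathcal A_r$, take $W$ as in (1) and put
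$$H=uI+sA+|z|W.$$
Let $t$ be a unit vector and $\alpha=t^\top At$. The vectors $(I\pm A)^{1/2}t$ have lengths $\sqrt{1\pm\alpha}$. So $t^\top Wt$ is $\sqrt{1-\alpha^2}$ times a coordinate of a uniform unit vector. Consequently $t^\top Ht$ and $Y_\alpha$ have the same image measure under any measure that is orthogonally invariant in $z$. Also $\|H\|_2\le|u|+|(s,z)|\le1/2$ on $E$.

For such a measure $\rho$, write $\mathcal M_A[\rho]=\int_E\mathbb E_O\,N_{I+H}\,d\rho$. Its Fourier transform depends only on the image measures of the forms $t^\top Ht$. Under $\bar\mu$ restricted to $E$, the image of $Y_\alpha$ does not depend on $\alpha$. Hence **$Q=\mathcal M_A[\bar\mu]$ is the same for all $A$.** Define
$$P_0=(1-\bar\mu(E))N_I+Q,\qquad
P_A=(1-\epsilon')N_{I+rA}+\mathcal M_A[\bar\mu-(1-\epsilon')\mu]+wN_I .$$
The measure $\bar\mu-(1-\epsilon')\mu$ is nonnegative and has mass at most $\epsilon'$. So the number $w$ that makes $P_A$ a probability law is nonnegative, and $P_A$ has the form required by Lemma 1.

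*Step 3: the divergence.* We have
$$P_A-P_0=(1-\epsilon')\big(N_{I+rA}-\mathcal M_A[\mu]-(1-\mu(E))N_I\big).$$
Lemma 2 therefore applies with
$$m_j(\alpha)=(1-\epsilon')\Big((r\alpha)^j-\int_EY_\alpha^j\,d\mu\Big).$$
This is a polynomial because odd powers of $z_1$ integrate to zero.

Put $Y=|u|+|s|+\sqrt2|z_1|$. For $F=E$ or $F=E^c$, expanding the power bounds the coefficient norm of $\int_FY_\alpha^jd\mu$ by $\int_FY^jd\bar\mu$. Under each $\gamma_\theta$, the $L^{2j}$ norm of $Y$ is at most $6a\sqrt{\max\{j,J\}/p}$. On $E$ we have $Y\le1/5$. Using (2) and Cauchy–Schwarz in the first case, we obtain
$$|m_j|\le\begin{cases}\epsilon\,e^{-p/2}(6a)^j(J/p)^{j/2},& j\le J,\\ 2\epsilon\,(6a)^j(j/p)^{j/2},& J<j\le p,\\ 2\epsilon\,5^{-j},& j>p.\end{cases}$$

For $j\le J$, the $j$th summand in Lemma 2 is at most $\epsilon^24^{-j}e^{J-p}\le\epsilon^24^{-j-J}$, because $(J/j)^j\le e^J$. For $j>J$ it is at most $4\epsilon^24^{-j}$. Thus
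$$n\chi^2(P_A\|P_0)\le4n\epsilon^24^{-J}\le4^{1-J_0}D .$$
For large $J_0$, Lemmas 1 and 3 give
$$\mathfrak R\ge cr\sqrt p\ge\frac{c\,\epsilon}{\sqrt L\,\log(eL)} .\qquad∎$$

## C Proof of Theorem 2

Fix $P\in\mathcal U_\Theta$ and $P'\in\mathcal U_{\Theta'}$, and let $T$ be any positive number with $T\ge\|P-P'\|$. Linear maps of the data preserve the form of these mixtures and do not increase their distance.

Whiten and rotate so that the good covariances are $I$ and $I+\Delta$, with $\Delta$ diagonal and $\|\Delta\|_F\ge r/\kappa^3$. Keep the coordinates with $\Delta_{jj}>0$ or those with $\Delta_{jj}<0$, whichever carry at least half of $\|\Delta\|_F^2$. In the second case, exchange the two laws and rescale, which replaces $\Delta_{jj}$ by $|\Delta_{jj}|/(1-|\Delta_{jj}|)$. We may thus assume that $\Delta\succ0$, $\|\Delta\|_F\ge cr$, and
$$P-P'=\int N_S\,d\nu(S),\qquad\nu=(1-\epsilon)(\delta_I-\delta_{I+\Delta})+\epsilon(\pi-\pi').$$

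**Claim.** *There is a constant $C_0$ with the following property, in every dimension. If $V\succ0$ has eigenvalues $v_j$ and $\operatorname{tr}(V\Delta)=C_0\epsilon$, then*
$$\log(\epsilon/T)\le C\max\{1,\|V\|_2\}\Big(1+\sum_j\min\{v_j^2,1\}\Big). \tag{3}$$

*Step 1: a transform of $\nu$ is large.* For $\xi\sim N_V$, let
$$G(t)=\int\mathbb E\,e^{it\xi^\top(S-I)\xi/2}\,d\nu(S),\qquad Y=\xi^\top\Delta\xi/2 .$$
Then $Y\ge0$, $\mathbb EY=C_0\epsilon/2$ and $\mathbb EY^2\le3(\mathbb EY)^2$. We show that $|G(t)|\ge c\epsilon$ for some $t\in(0,1]$.

If $\epsilon\le1/20$, take $t=8/C_0$, where $C_0\ge8$. Then
$$|G(t)|\ge(1-\epsilon)|1-\mathbb Ee^{itY}|-2\epsilon\ge(1-\epsilon)(4\epsilon-24\epsilon^2)-2\epsilon\ge\epsilon/2 .$$

If $\epsilon>1/20$, use the Fejér kernel $K(y)=\int_{-1}^1(1-|t|)e^{ity}dt$. It satisfies $K(0)=1$ and $0\le K(y)\le\min\{1,4/y^2\}$, so
$$\int_{-1}^1(1-|t|)G(t)\,dt\ge1-2\bar\epsilon-\mathbb EK(Y).$$
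Moreover $\mathbb P(Y\le y)\le e\,\mathbb Ee^{-Y/y}\le e(1+2\mathbb EY/y)^{-1/2}$. Taking $y=\sqrt{\mathbb EY}$ and $C_0$ large gives $\mathbb EK(Y)\le(1-2\bar\epsilon)/2$. Since $G(-t)=\overline{G(t)}$, the required $t$ exists.

Replace $V$ by $tV$, which only lowers the right side of (3). Now $|G(1)|\ge c\epsilon$ and $\operatorname{tr}(V\Delta)\le C_0\epsilon$.

*Step 2: analytic continuation.* For $w=x+iy$ with $y<1/\|V\|_2$, let $V_y=(V^{-1}-yI)^{-1}$, and let $\mathbb E_y$ denote expectation over $\xi\sim N_{V_y}$. Define
$$F(w,S)=\frac{\int e^{-\xi^\top(V^{-1}+iwI-iS)\xi/2}\,d\xi}{\int e^{-\xi^\top(V^{-1}+iwI)\xi/2}\,d\xi}
=\frac{\mathbb E_y\,e^{i\xi^\top(S-xI)\xi/2}}{\mathbb E_y\,e^{-ix|\xi|^2/2}} .$$
The last denominator has modulus $\det(I+x^2V_y^2)^{-1/4}$. So $F$ is holomorphic in $w$ and locally bounded uniformly in $S$. Hence
$$\Phi(w)=\det(I+V^2)^{-1/4}\int F(w,S)\,d\nu(S)$$
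is holomorphic.

Put $b=\max\{1,\|V\|_2\}$, and consider the rectangle $0\le x\le2$, $-1\le y\le1/(2b)$. There $V_y\preceq2V$, and we have three bounds.

- At $w=1$, $|\Phi(1)|=|G(1)|\ge c\epsilon$.
- On the side $x=0$, $|\Phi|\le T$. Indeed, $\xi^\top S\xi$ has the law of $X^\top V_yX$ with $X\sim N_S$. So $F(iy,S)$ is the $N_S$-mean of a function of modulus one that does not depend on $S$.
- Everywhere, the $\nu$-integral of $\mathbb E_y\,e^{i\xi^\top(S-xI)\xi/2}$ has modulus at most $2\epsilon+\operatorname{tr}(V_y\Delta)/2$. Therefore
$$|\Phi|\le(2+C_0)\epsilon\prod_j\Big(\frac{1+16v_j^2}{1+v_j^2}\Big)^{1/4}\le M:=(2+C_0)\epsilon\exp\Big(4\sum_j\min\{v_j^2,1\}\Big).$$

If $T\ge M$, then (3) is trivial. Otherwise put $\ell=1+1/(2b)$ and
$$\omega(w)=\frac{\sinh(\pi(2-x)/\ell)}{\sinh(2\pi/\ell)}\,\sin\frac{\pi(y+1)}\ell .$$
This harmonic function lies in $[0,1]$, vanishes on the three sides other than $x=0$, and has $\omega(1)\ge c/b$. The maximum principle gives $\log|\Phi|\le\log M-\omega\log(M/T)$. At $w=1$ this yields
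$$\log(M/T)\le Cb\log(M/(c\epsilon)).$$
Since $M\ge\epsilon$, the Claim follows.

*Step 3: the choice of $V$.* Let $\delta=\|\Delta\|_2\ge cr/\sqrt p$. Project onto a coordinate attaining $\delta$ and apply the Claim with $V=C_0\epsilon/\delta$. This gives
$$\log(\epsilon/T)\le C(1+\epsilon/\delta)\le C(1+\epsilon\sqrt p/r). \tag{4}$$

Next consider $V=C_0\epsilon\Delta/\|\Delta\|_F^2$. If $\|V\|_2\le1$, the Claim gives $\log(\epsilon/T)\le C(1+\epsilon^2/r^2)$. If $\|V\|_2>1$, then $\epsilon/\delta<C_0\epsilon^2/\|\Delta\|_F^2$, and the first inequality in (4) gives the same bound. ∎

## D Proof of Theorem 3

We choose the constants in the order $r_0$, $C_2$, $C_1$, with $C_1\ge2$ an integer. The assumption $n\ge CD$ makes $\eta$ small and ensures $C_1\eta\le\bar\epsilon$. Enlarging $\epsilon$ in Algorithm 1 affects the claimed bound only by a constant factor, so assume $\epsilon\ge C_1\eta$.

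Let $\Theta_0$ be a net point within $\eta$ of $\Theta^*$. The determinant formula in Lemma 2 gives $\chi^2(N_{\Sigma^*}\|N_{\Theta_0^{-1}})\le C\eta^2$. Put $r_*=C_2\epsilon\varphi(L)$. Consider a net point $\Theta'$ at distance $r\ge r_*$ from $\Theta_0$, and let $y=\max\{r,\epsilon\}/\eta\ge C_1$. We show that $\Theta'$ beats $\Theta_0$ with probability at most $e^{-cDy}$.

*Case $r>r_0$.* Let $\mu_j\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\Theta_0^{-1}\Theta'$. The Hellinger affinity of the two Gaussians is
$$\prod_j\big(2\sqrt{\mu_j}/(1+\mu_j)\big)^{1/2}\le e^{-cr^2}.$$
This bounds the probability of a vote for $\Theta'$ under $N_{\Theta_0^{-1}}$. By Cauchy–Schwarz, a good sample votes for $\Theta'$ with probability at most $2e^{-cr^2}$. At least $(1/2-\bar\epsilon)n$ good samples must do so for $\Theta'$ to win. For large $r_0$, this has probability at most
$$2^n(2e^{-cr^2})^{(1/2-\bar\epsilon)n}\le e^{-cnr^2}\le e^{-cDy}.$$

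*Case $r\le r_0$.* The minimum in Theorem 2 is at most $L/C_2$, and $L\le3\log(\epsilon/\eta)$. For large $C_2$, this gives $T(\Theta_0,\Theta')\ge c\sqrt{\epsilon\eta}$.

The sets $\mathcal U_\Theta$ increase with $\epsilon$. If $r\ge\epsilon$, we may therefore apply Theorem 2 at contamination level $\min\{r,\bar\epsilon\}$, which gives $T(\Theta_0,\Theta')\ge cr$. In either situation,
$$T:=T(\Theta_0,\Theta')\ge c\eta\sqrt y.$$

The average law of the samples is within $C\eta$ of $\mathcal U_{\Theta_0}$. For large $C_1$, the mean of the test statistic is thus at least $T/4$ from the threshold, on the side of $\Theta_0$. Hoeffding's inequality bounds the error probability by $e^{-nT^2/32}\le e^{-cDy}$.

*Union bound.* There are at most $e^D$ supports, each spanning a space of dimension at most $2k\le2D$. By a volume comparison, at most $e^D(2j+3)^{2D}$ net points have $j\le y<j+1$. For large $C_1$,
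$$\sum_{j\ge C_1}e^D(2j+3)^{2D}e^{-cDj}\le e^{-3D}.$$
Outside this event, $\Theta_0$ has score at most $r_*$, and hence so does $\hat\Theta$. If they differ, one of them beats the other, so $\|\hat\Theta-\Theta_0\|_F\le r_*$. Thus $\|\hat\Theta-\Theta^*\|_F\le r_*+\eta$. ∎

## E Proofs of the Corollaries

**Corollary 1.** If $n\epsilon^2\le D$, the term $\sqrt{D/n}$ dominates. If $L\ge\gamma\log D$, then $L_0\le(1+1/\gamma)L$, so the second term of Theorem 1 matches Theorem 3. Otherwise $\log(eL)=O(\log\log p)$, and we use the third term. ∎

**Corollary 2.** Sufficiency follows from Theorem 3. Suppose that $\mathfrak R\le\epsilon/x$. If $L<x^2$, then $L<p$, so Theorem 1 gives $\sqrt L\log(eL)\ge cx$. Hence $L\ge cx^2/\log^2x$ in all cases. For $x\ge C$, this is the stated bound on $n$. ∎

**Corollary 3.** The first term of Theorem 1 uses no outliers, so it also bounds $\mathfrak R_1$. It remains to treat $v:=(D/(n\epsilon^2))^{1/4}\le1$. For a small constant $c_1$, put $r'=c_1v/\sqrt p$ and $r=\epsilon'r'/(1-\epsilon')$. For $A\in\mathcal A_r$, let
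$$P_A=(1-\epsilon')N_{I+rA}+\epsilon'N_{I-r'A}.$$
Lemma 2 applies with $P_0=N_I$, $m_1=0$ and $|m_j|\le2\epsilon'(r')^j$. It gives
$$n\chi^2(P_A\|N_I)\le n\epsilon^2\sum_{j\ge2}(2ec_1^2v^2)^j\le Cc_1^4D .$$
By Lemma 1, $\mathfrak R_1\ge cr\sqrt p\ge c\sqrt\epsilon\,(D/n)^{1/4}$.

This is $O(\sqrt{D/n})$ only if $\epsilon=O(\sqrt{D/n})$. The converse follows from Theorem 3, since $\varphi(L)\le1$. ∎

## F Proof of Proposition 1

Write $m=|B|$. Chi-square tail bounds and Chebyshev's inequality show that, with probability at least $0.9$,
$$\min_{i\notin B}|X^{(i)}|^2\ge0.9p,\qquad\max_{i\in B}|X^{(i)}|^2\le0.3p,\qquad\sum_{i\notin B}|X^{(i)}|^2\le hp+0.1mp .$$

Suppose that $\|\tilde\Theta-I\|_F\le1/4$. Then $X^{(i)\top}\tilde\Theta X^{(i)}$ is smaller for every outlier than for every good sample. The vector $\tilde w$ minimizes a linear function over a convex set, so it gives each outlier weight one. It therefore removes total weight $m$ from the good samples.

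The side constraint is inactive, since $\sum_{j,l}|\tilde\Theta_{jl}|\le5p/4<R$. Stationarity in the unpenalized diagonal entries gives
$$\operatorname{tr}\tilde\Theta^{-1}=\frac1h\sum_i\tilde w_i|X^{(i)}|^2\le\frac{hp+(0.1-0.9+0.3)mp}h=p-\frac{mp}{2h}.$$
Since $\operatorname{tr}\tilde\Theta+\operatorname{tr}\tilde\Theta^{-1}\ge2p$, we conclude that
$$\|\tilde\Theta-I\|_F\ge\frac{\operatorname{tr}(\tilde\Theta-I)}{\sqrt p}\ge\frac{m\sqrt p}{2n}.\qquad∎$$
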